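# Groups of Size √P Replace the Server: Optimal Stochastic Optimization with Freshest-Model Group Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** Group averaging replaces the global allreduce by communication inside groups of $S$ out of $P$ nodes. The WAGMA-SGD optimizer of Li et al. chooses $S=\sqrt P$ and keeps a periodic global barrier, but its convergence bound does not explain this choice. We determine what random groups can achieve with no global communication. Suppose that $m$ disjoint random groups meet in each round, and let $\nu=mS^2/P$. For smooth problems on which the optimal centralized method takes $N$ steps with batch size $B$, the minimax number of rounds is
$$\Theta\left(N\left[1+\frac{B}{mS}+\frac{\log(2+B/S)}{\log(1+\nu)}\right]\right).$$
This holds for convex and non-convex objectives, with different data on different nodes. The worst-case cost of having no server is therefore $\Theta(1+P/S^2)$. For arbitrarily heterogeneous data and one group per round, we show that the optimal work per step is $\Theta(S+P/S)$, apart from a warm-up. At $S=\sqrt P$ this matches the best centralized finite-sum methods. Our algorithms average only the freshest models in a group, and improve on spectral-gap bounds by a factor of up to $\sqrt P$.

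## 1 Introduction

Data-parallel training usually relies on a server or a global collective to keep the model consistent. Decentralized methods avoid both, at the price of extra iterations. Li et al. [1] asked whether averaging in larger groups can remove that price. Their Wait-Avoiding Group Model Averaging (WAGMA) SGD performs well with groups of size $\sqrt P$.

Their analysis lets one uniformly random group interact per step. It leaves the question open, since the bound grows with $S$ and requires periodic global averaging. General gossip theory [2] needs no global averaging, but it pays the inverse spectral gap, about $P/S$ interactions per optimization step. This suggests that a group must contain a constant fraction of the nodes to compete with a server.

We show that the true cost is $P/S^2$. A node meets once in $P/S$ interactions, but a new model is given to $S$ nodes, and any one of them can carry it forward. Uniform averaging dilutes this model with much older ones. We instead select the freshest models and average only those.

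Our main contributions are:

- We give matching upper and lower bounds for smooth convex and non-convex stochastic optimization, for every group size, participation level and noise level (Theorem 1).
- We remove all similarity assumptions between nodes, apart from a logarithmic dependence on their disagreement at the starting point (Theorem 2).
- We conclude that $S=\Omega(\sqrt P)$ is necessary and sufficient to match a server at all participation and noise levels. The size $S=\Theta(\sqrt P)$ also minimizes total work on heterogeneous data (Section 5).

The algorithms store $O(1)$ vectors per node and do not know future groups. The lower bounds allow randomization, unlimited messages and knowledge of the whole schedule.

## 2 Background and Related Work

We minimize $F=\frac1P\sum_iF_i$, where node $i$ has access to $F_i$. Three questions locate our setting.

**Q1. Who carries the model between rounds?** With a server, minibatch SGD and its accelerated form apply directly [3], [4]. Teleportation [5] and decentralized client sampling [6] let the previous participants send the model to the next ones. Here, nodes communicate only within their current group, as in the random interaction models of [1], [7].

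**Q2. What governs the rate?** Gossip bounds usually depend on a spectral gap, which is $m(S-1)/(P-1)$ for our groups. The dependence is inverse linear for decentralized SGD [2] and for worst-case time-varying networks [8]. Static networks allow an inverse square root [9], [10]. For $m=1$ and $S=\sqrt P$, these dependences amount to factors $P^{1/2}$ and $P^{1/4}$. We lose only a constant.

**Q3. Which models are averaged?** WAGMA-SGD and Moshpit SGD [11] average the whole group. Weights based on age or freshness appear in gossip learning [12] and in recent work on client outages [13]. We know of no minimax analysis of such rules.

### 2.1 Comparison Targets

Table 1 gives the rounds needed for $\mathbb E\|\nabla F\|^2\le\varepsilon$ with one group per round. The quantities $N$ and $B$ are defined in Section 4.1.2.

**Table 1.** Non-convex guarantees for $m=1$.

| Method | Global coordination | Rounds |
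|---|---|---|
| Minibatch SGD [3] | server | $\Theta(N(1+B/S))$ |
| WAGMA-SGD [1] | every $\tau$ steps | bound includes $P^4\tau^4$ and grows as $S^4$ |
| Decentralized SGD [2] | none | bound includes $NP/S$ |
| **Theorem 1** | none | $\Theta\big(N(1+B/S+\frac P{S^2}\log(2+B/S))\big)$ |

### 2.2 Discussion

Selecting fresh models raises two difficulties. It does not conserve the network average, on which gossip proofs rely. It also correlates the selected model with the identities, and hence the data, of the nodes present. The next section removes the correlation. Lemma 2 then replaces the network average by the mean of the model that a random set of nodes would select.

## 3 Freshest-Model Group Communication

### 3.1 Reads and Writes

Each node stores a state vector and a timestamp, initially zero. To *read* a set $Q$ of nodes is to take the state of a member with the largest timestamp, breaking ties uniformly at random. To *write* $H$ is to give every member of the group the state $H$ and the current timestamp.

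Once timestamps have been exchanged, an average of reads is one weighted group allreduce.

### 3.2 Probing Strategy

A uniformly random group $G$ can extract from itself several *independent* uniform subsets of $[P]$, provided that their sizes sum to at most $S$. It draws such subsets privately, and maps their union into $G$ by a uniformly random injection.

Since $G$ is uniform, this injection is distributed as the restriction of a uniform permutation of $[P]$. The joint law of the subsets is therefore unchanged.

Each group uses this procedure to draw *probes* of size $s\le S/2$, which it reads. It may also draw a *worker set* $I$ of size $b=\lfloor S/2\rfloor$, which computes gradients. Given the past, the reads of one group are i.i.d. and independent of $I$.

Let $p$ be the probability that a probe intersects a fixed set of $mS$ nodes. Then
$$\frac{mS}P\le p\le\frac{smS}{P},\qquad 1-p\le e^{-smS/P}.\tag{1}$$

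## 4 Freshest-Model Group Averaging

Algorithm 1, Freshest-Model Averaging (FMA) SGD, accumulates a minibatch gradient in a register $u$ and then takes a step. Its parameters are set in the proof.

**Algorithm 1: FMA-SGD**

Every node starts with $(x,v,u)=(x_0,x_0,0)$. In iteration $k=0,\dots,n-1$, write $y=(1-\gamma_k)x+\gamma_kv$.

1. Repeat the following pair of rounds $K$ times.
   - *Gradient round.* Each group reads one probe. Its workers evaluate stochastic gradients at the point $y$ of that state, with average $\hat g$. The group writes $(x,v,u+\hat g/(pK))$.
   - *Mixing round.* Each group reads $r$ probes and writes the average of the results.
2. Perform $J$ more mixing rounds.
3. Every node applies $(x,v,u)\mapsto(y-u/L,\ v-\alpha_ku,\ 0)$ and keeps its timestamp.

Step 3 needs no communication. An absent node applies the maps that it missed when it next joins a group.

Algorithm 2 adds variance reduction for arbitrarily heterogeneous data. A subscript $I$ denotes an average over the workers.

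**Algorithm 2: FMA-VR**

1. *Warm-up.* Start from $h_i=\nabla F_i(x_0)$. For $T_0$ rounds, replace $h_i$ by its group average.
2. Give node $i$ the state $(x,g)=(x_0,h_i)$, timestamp zero, and a private vector $c_i=\nabla F_i(x_0)-h_i$.
3. In each later round, each group reads two probes, obtaining $(x_1,g_1)$ and $(x_2,g_2)$. It writes
$$x^+=\tfrac12\sum_{j=1}^2(x_j-\eta g_j),\qquad g^+=\nabla F_I(x^+)-\beta c_I+\tfrac{1-\beta}2\sum_{j=1}^2\big(g_j-\nabla F_I(x_j)\big).$$
Each worker $i\in I$ then sets $c_i\leftarrow\nabla F_i(x^+)-\nabla F_I(x^+)+c_I$.

Both algorithms output the $x$-component of one read. After a chosen stopping time, all states and timestamps are frozen.

### 4.1 Proof of Convergence

#### 4.1.1 Algorithm Modelling

Fix $S\ge2$ and $m\ge1$ with $mS\le P$, and put $\nu=mS^2/P$. In each round, $m$ disjoint groups of size $S$ are drawn uniformly and independently of the past. The analysis in [1] has $m=1$, and its implementation runs $m=P/S$ groups in parallel.

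The members of a group exchange information, query their oracles in parallel, and exchange information again. Other nodes are inactive. Nodes know the round number and the problem parameters, and may share a random seed. After $T$ rounds, one more uniform group is drawn and must output a point $\hat x$.

Let $T^\star$ be the least $T$ for which some algorithm reaches the stated goal on every instance, in every dimension.

#### 4.1.2 Setup and Analytic Assumptions

**Assumption 1 (Bounded variance).** The function $F$ is $L$-smooth. Each group member may make one query per round. Node $i$ returns $g_i(x)$ using fresh randomness, where
$$\mathbb Eg_i(x)=\nabla F_i(x),\qquad \frac1P\sum_i\mathbb E\|g_i(x)-\nabla F(x)\|^2\le\sigma^2.$$

Thus $\sigma$ covers both sampling noise and differences between nodes. The smoothness and second-moment assumptions of [1] imply Assumption 1. We consider two cases.

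| Case | Condition | Goal | $N$ | $B$ |
|---|---|---|---|---|
| Non-convex | $F(x_0)-\inf F\le\Delta$ | $\mathbb E\Vert\nabla F(\hat x)\Vert^2\le\varepsilon$ | $L\Delta/\varepsilon$ | $\sigma^2/\varepsilon$ |
| Convex | $\Vert x_0-x^\star\Vert\le R$ | $\mathbb EF(\hat x)-F(x^\star)\le\varepsilon$ | $\sqrt{LR^2/\varepsilon}$ | $N\sigma^2/(L\varepsilon)$ |

**Assumption 2 (Arbitrary heterogeneity).** Node $i$ initially knows $\nabla F_i(x_0)$. Each group member may evaluate its exact local gradient at three points, chosen together, per round. For all $x,y$,
$$\frac1P\sum_i\|\nabla F_i(x)-\nabla F_i(y)\|^2\le L^2\|x-y\|^2.$$
At the starting point only, $\frac1P\sum_i\|\nabla F_i(x_0)-\nabla F(x_0)\|^2\le\zeta_0^2$.

#### 4.1.3 Convergence Result

All hidden constants are absolute, and $N$ is at least a sufficiently large absolute constant.

**Theorem 1.** *Under Assumption 1, in both cases, $T^\star=\Theta(N\Lambda)$, where*
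$$\Lambda=1+\frac B{mS}+\frac{\log(2+B/S)}{\log(1+\nu)}.$$
*FMA-SGD attains the upper bound.*

**Theorem 2.** *Under Assumption 2, in the non-convex case with $S\ge4$, FMA-VR reaches the goal in*
$$O\left(N\Big(1+\frac P{mS^2}\Big)+\frac P{mS}\log\Big(2+\frac{\zeta_0^2}\varepsilon\Big)\right)$$
*rounds. Every algorithm needs $\Omega\big(N(1+P/(mS^2))\big)$ rounds.*

The parameter $\nu$ is the expected number of members of a group who were active in the previous round. We prove the upper bounds next, and the lower bounds in Section 4.2.

#### 4.1.4 Proof

**Preliminaries:** We write $a\lesssim b$ for $a\le Cb$, and $\operatorname{Var}X=\mathbb E\|X-\mathbb EX\|^2$. The first lemma is a standard eigenvalue bound, proved here for completeness.

**Lemma 1.** *Let $(Q,A)$ be a uniform pair of disjoint subsets of $[P]$, of sizes $s,a\ge1$. For every vector-valued $h$,*
$$\operatorname{Var}\mathbb E[h(Q)\mid A]\le\frac{sa}{(P-s)(P-a)}\operatorname{Var}h(Q).$$

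*Proof.* We may assume that $h$ is scalar and centered. The left side is then the quadratic form of the reversible chain $Q\to A\to Q'$.

Suppose that two values of $Q$ differ by one swap. Couple their sets $A$ by the corresponding transposition. The coupled sets differ with probability $a/(P-s)$, and then by one swap. The second step similarly contributes $s/(P-a)$.

The chain therefore multiplies Lipschitz constants in the swap metric by at most the stated factor. This bounds the eigenvalue of every nonconstant eigenfunction. ∎

Given the current states and timestamps, let $\lambda$ be the law of the read of a uniform probe. Write $\lambda[\varphi]$ for the mean of $\varphi$ under this law.

**Lemma 2 (One round).** *Condition on the past. Let $Z\sim\lambda$, let $H$ be the state written by one group, and let $\lambda'$ be the read law after the round. For every vector-valued $\varphi$,*
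$$\mathbb E\lambda'[\varphi]=(1-p)\mathbb E\varphi(Z)+p\,\mathbb E\varphi(H),\tag{2}$$
$$\mathbb E\operatorname{Var}_{\lambda'}\varphi\le(1-p)\operatorname{Var}\varphi(Z)+p\,\mathbb E\|\varphi(H)-\lambda[\varphi]\|^2,\tag{3}$$
$$\operatorname{Var}(\lambda'[\varphi])\le\frac{4p^2}m\big(\operatorname{Var}\varphi(Z)+\operatorname{Var}\varphi(H)\big).\tag{4}$$

*Proof.* Let $A$ be the union of the groups, let $a=mS$, and let $H_1,\dots,H_m$ be the written states. Let $h(Q)$ be the mean, over ties, of $\varphi$ at the old read of $Q$.

A probe that misses $A$ reads as before. A probe that hits $A$ reads each group with equal probability. Hence
$$\lambda'[\varphi]=(1-p)\,\mathbb E_Q[h(Q)\mid Q\cap A=\emptyset]+\frac pm\sum_j\varphi(H_j),$$
where the first term is absent if $p=1$. Taking expectations gives (2). Applying (2) to $\|\varphi-\lambda[\varphi]\|^2$ gives (3).

For (4), put $z=sa/P$. By (1), $1-p\le\min\{(P-a)/P,e^{-z}\}$ and $p\ge2m/P$. Since $s\le P/2$ and $ze^{-z}\le1-e^{-z}$,
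$$(1-p)^2\frac{sa}{(P-s)(P-a)}\le\frac{2ze^{-z}}P\le\frac{2p}P\le\frac{p^2}m.$$
By Lemma 1, the first term has variance at most $\frac{p^2}m\operatorname{Var}\varphi(Z)$.

The $H_j$ are independent given the groups, and the law of each depends only on its own group. If $m\ge2$, Lemma 1 with both sizes equal to $S$, together with Cauchy–Schwarz, bounds each covariance by
$$\frac S{P-S}\operatorname{Var}\varphi(H)\le\frac{\operatorname{Var}\varphi(H)}{m-1}.$$
The second term thus has variance at most $\frac{2p^2}m\operatorname{Var}\varphi(H)$. The variance of the sum is at most twice the sum of these two bounds. ∎

**Potential Bound:** For FMA-SGD, set
$$r=\max\{2,\lfloor\sqrt\nu\rfloor\},\qquad s=\lfloor S/r\rfloor,\qquad \rho=1-p+p/r\le1-p/2.$$
Since $\nu\le S$, we have $r\le S$ and $s\ge S/(2r)$. Thus (1) gives $1-p\le e^{-\nu/(2r)}$.

If $\nu<9$, then $r=2$ and $p\gtrsim\nu$. If $\nu\ge9$, then $p\ge3/4$ and $\rho\le2.5/\sqrt\nu$. In both cases,
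$$p\gtrsim\min\{1,\nu\},\qquad\log(1/\rho)\gtrsim\log(1+\nu).$$

For a small absolute constant $\theta_0$, put
$$\theta=\frac{\theta_0}{1+B/S},\qquad K=\Big\lceil\max\Big\{\frac1p,\frac1{m\theta}\Big\}\Big\rceil,\qquad J=\Big\lceil\frac{\log(1/\theta)}{\log(1/\rho)}\Big\rceil.$$
An iteration takes $2K+J=O(\Lambda)$ rounds. The constants in the error estimates below do not depend on $\theta_0$.

Let $\bar w$ and $\Gamma_w$ be the mean and variance of a quantity $w$ under $\lambda$ at the start of an iteration. Primes denote their values just before Step 3.

**Lemma 3 (One iteration).** *Condition on the start of the iteration, and let $M=\|\nabla F(\bar y)\|^2+L^2\Gamma_y+\sigma^2/b$.*

*(i) If $w$ is a linear function of $(x,v)$, then*
$$\mathbb E\bar w'=\bar w,\qquad\operatorname{Var}\bar w'\le\Gamma_w,\qquad\mathbb E\Gamma_w'\le\theta\Gamma_w.$$

*(ii) There is a random vector $Y$ with $\mathbb E\|Y-\bar y\|^2\le\Gamma_y$ such that*
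$$\mathbb E\bar u'=\mathbb E\nabla F(Y),\qquad\operatorname{Var}\bar u'\lesssim\theta M+L^2\Gamma_y,\qquad\mathbb E\Gamma_u'\lesssim\theta M.$$

*Proof.* (i) A gradient round copies $w$, and a mixing round averages $r$ independent copies. By (2) and Jensen's inequality, $\lambda_t[w]$ is a martingale and $\lambda_t[\|w-\bar w\|^2]$ is a supermartingale. This gives the first two claims.

By (3), gradient rounds do not increase the expected variance, and mixing rounds multiply it by at most $\rho$. The third claim follows from $\rho^J\le\theta$.

(ii) The workers are independent of the read. Given the read, $\hat g$ therefore has mean $\nabla F(y)$ and variance at most $\sigma^2/b$. By (2), a gradient round adds $\lambda_t[\nabla F(y)]/K$ to $\lambda_t[u]$ in conditional expectation. A mixing round adds zero.

Let $Y$ be the point $y$ of a read at a uniformly chosen gradient round. This gives the formula for $\mathbb E\bar u'$. The supermartingale in (i) gives $\mathbb E\|Y-\bar y\|^2\le\Gamma_y$, and also $\mathbb E\|\hat g\|^2\le2M$ in every gradient round.

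Let $U_t=\mathbb E\operatorname{Var}_{\lambda_t}u$ and $M_0=M/(pK)^2\le M$. In a gradient round, Young's inequality gives
$$\mathbb E\|u(H)-\lambda_t[u]\|^2\le\tfrac54U_t+10M_0.$$
By (3), a gradient round followed by a mixing round yields
$$U_{t+2}\le(1-p/4)U_t+10pM_0.$$
Since $u$ starts at zero, $U_t\lesssim M_0$ throughout. The last $J$ rounds then give $\mathbb E\Gamma_u'\lesssim\theta M$.

Finally, split $\bar u'$ into its predictable and martingale parts. The predictable part is within $L^2\Gamma_y$ of $\nabla F(\bar y)$ in mean square. By (4), each martingale increment has variance $O(p^2M_0/m)$, and this bound decays by a factor $\rho$ in each of the last $J$ rounds. The total is
$$O\Big(\Big(K+\frac1p\Big)\frac M{mK^2}\Big)=O(\theta M).\qquad∎$$

**Convergence Proof for Theorem 1:** In the non-convex case, take $\gamma_k=\alpha_k=0$. In the convex case, take
$$\gamma_k=\frac2{k+2},\qquad\alpha_k=\frac{k+1}{16L},\qquad\omega_k=\frac{k(k+1)}{32L}.$$
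These satisfy $\omega_{k+1}=\omega_k+\alpha_k$, $\ \gamma_k=\alpha_k/\omega_{k+1}$, and $\frac1{16L}\le\gamma_k\alpha_k\le\frac1{8L}$.

At the start of iteration $k$, define
$$D_k=\mathbb E\|\nabla F(\bar y_k)\|^2,\qquad W_k=L^2\,\mathbb E[\Gamma_x+\gamma_k^2\Gamma_v],\qquad\mathcal E_k=W_k+\theta(D_k+\sigma^2/b).$$
Then $W_0=0$ and $L^2\mathbb E\Gamma_y\le2W_k$. Step 3 and Lemma 3 give $W_{k+1}\lesssim\theta(W_k+D_k+\sigma^2/b)$. For small $\theta_0$ and positive weights with $w_{k+1}\le3w_k$, summation yields
$$\sum_{k\le n}w_kW_k\lesssim\theta\sum_{k<n}w_k(D_k+\sigma^2/b).\tag{5}$$

Condition on the start of iteration $k$, and let $\tilde g=\mathbb E\nabla F(Y)$. Then $\|\tilde g-\nabla F(\bar y_k)\|^2\le L^2\Gamma_y$. The point $\bar x_{k+1}$ has mean $\bar y_k-\tilde g/L$ and variance $O(\Gamma_y+\theta M/L^2)$. Smoothness and a full expectation give
$$\mathbb EF(\bar x_{k+1})\le\mathbb EF(\bar y_k)-\frac{D_k}{2L}+\frac{C\mathcal E_k}L.\tag{6}$$

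*Non-convex case.* Here $\bar y_k=\bar x_k$. Sum (6) and use (5) with unit weights. For small $\theta_0$,
$$\frac1n\sum_{k<n}(D_k+W_k)\lesssim\frac{L\Delta}n+\frac{\theta\sigma^2}b\lesssim\frac{L\Delta}n+\theta_0\varepsilon.$$
A read at the start of iteration $k$ has $\mathbb E\|\nabla F(\hat x)\|^2\le2D_k+2W_k$. Stopping at a uniform $k<n$ therefore reaches the goal with $n=O(N)$.

*Convex case.* Convexity and smoothness imply, for every $z$,
$$F(z)\ge\mathbb E\big[F(Y)+\langle\nabla F(Y),z-Y\rangle\big]\ge F(\bar y_k)+\langle\tilde g,z-\bar y_k\rangle-\tfrac L2\Gamma_y.$$
Write $F^\star=F(x^\star)$. Apply this at $\bar x_k$ with weight $\omega_k$ and at $x^\star$ with weight $\alpha_k$:
$$\omega_{k+1}(F(\bar y_k)-F^\star)\le\omega_k(F(\bar x_k)-F^\star)+\alpha_k\langle\tilde g,\bar v_k-x^\star\rangle+\tfrac L2\omega_{k+1}\Gamma_y.$$
Conditionally, we also have
$$\mathbb E\|\bar v_{k+1}-x^\star\|^2\le\|\bar v_k-\alpha_k\tilde g-x^\star\|^2+2\Gamma_v+2\alpha_k^2\operatorname{Var}\bar u'.$$

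Let $\Pi_k=\mathbb E[\omega_k(F(\bar x_k)-F^\star)+\frac12\|\bar v_k-x^\star\|^2]$. Combine the last two displays with (6), so that the inner products cancel. Since $\alpha_k^2\le\omega_{k+1}/(8L)$ and $\mathbb E\Gamma_v\le16\omega_{k+1}W_k/L$,
$$\Pi_{k+1}\le\Pi_k+\frac{\omega_{k+1}}L\Big(-\frac38D_k+C\mathcal E_k\Big).$$

A final read satisfies $\mathbb EF(\hat x)\le\mathbb EF(\bar x_n)+W_n/(2L)$. Sum over $k$ and use (5) with $w_k=\omega_{k+1}$. For small $\theta_0$, the negative terms absorb all the $D_k$, leaving
$$\mathbb EF(\hat x)-F^\star\le\frac{16LR^2}{n^2}+\frac{Cn\theta\sigma^2}{bL}.$$
With $n=\lceil6N\rceil$, this is at most $\varepsilon/2+O(\theta_0\varepsilon)\le\varepsilon$. ∎

**Convergence Proof for Theorem 2:** Set
$$s=\lfloor S/4\rfloor,\qquad\kappa=mb/P,\qquad\beta=\beta_0\kappa/p,\qquad\eta=\eta_0/L.$$
The small absolute constants $\beta_0$ and $\eta_0$ are chosen in that order. By (1), $\kappa\le p\le\min\{1,\nu\}$ and $p\gtrsim\min\{1,\nu\}$.

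A warm-up round preserves the mean of the $h_i$ and multiplies their expected variance by at most $1-mS/(2P)$. That variance is therefore at most $\varepsilon$ after $T_0=O\big(\frac P{mS}\log(2+\zeta_0^2/\varepsilon)\big)$ rounds.

Define the error of a state and the residual of a node by
$$e=g-\nabla F(x),\qquad\delta_i(x)=\nabla F_i(x)-\nabla F(x)-c_i.$$
The algorithm preserves $\sum_ic_i=0$. Hence the residuals sum to zero, and they are $L$-Lipschitz in mean square over $i$. Substitution gives
$$e^+=\tfrac{1-\beta}2(e_1+e_2)+\xi,\qquad\xi=\delta_I(x^+)-\tfrac{1-\beta}2\sum_j\delta_I(x_j).\tag{7}$$
Since $I$ is independent of the reads, $\xi$ has mean zero given them.

With bars denoting means under the current read law, put
$$\mathsf G=\lambda[\|g\|^2],\quad\mathsf X=\operatorname{Var}_\lambda x,\quad\mathsf U=\operatorname{Var}_\lambda e,\quad\mathsf E=\|\bar e\|^2,\quad\mathsf D=\frac1P\sum_i\|\delta_i(\bar x)\|^2.$$
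Initially the read node is uniform. Thus $\mathsf X=\mathsf E=0$, and $\mathsf U=\mathsf D$ has expectation at most $\varepsilon$.

Below, primes denote values after one round, and $\Sigma$ denotes the sum of expectations over $T$ main rounds.

*Models.* Young's inequality gives $\mathbb E\|x^+-\bar x\|^2\le\frac34\mathsf X+3\eta^2\mathsf G$. By (3),
$$\mathbb E\mathsf X'\le(1-p/4)\mathsf X+3p\eta^2\mathsf G.$$
By (2), $\mathbb E\bar x'=\bar x-p\eta\bar g$. Summing and using (4), we get
$$\Sigma\mathsf X+\Sigma\|x^+-\bar x\|^2\lesssim\eta^2\Sigma\mathsf G,\qquad\Sigma\|\bar x'-\bar x\|^2\lesssim p^2\eta^2\Sigma\mathsf G.\tag{8}$$

*Residuals.* Put $z_i=\delta_i(\bar x)-\delta_i(x^+)$. The new residual of worker $i$ at $\bar x$ is $\delta_I(\bar x)+z_i-z_I$. Its mean square over $I$ has expectation at most $\mathsf D/b+L^2\mathbb E\|x^+-\bar x\|^2$.

Each node is a worker with probability $\kappa$, and $b\ge2$. Move the evaluation point to $\bar x'$, using Young's inequality with parameter $\kappa/4$:
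$$\mathbb E\mathsf D'\le(1-\kappa/4)\mathsf D+2\kappa L^2\mathbb E\|x^+-\bar x\|^2+\frac{5L^2}\kappa\mathbb E\|\bar x'-\bar x\|^2.$$
Let $\mathsf K=\varepsilon/\kappa+\eta_0^2\Sigma\mathsf G$. Summation, (8) and $\beta\le\kappa/p\le1$ give $\beta^2\Sigma\mathsf D\lesssim\mathsf K$.

Centering each term of $\xi$ at $\bar x$ shows that
$$\mathbb E\|\xi\|^2\le\frac3b\big(L^2\mathbb E\|x^+-\bar x\|^2+L^2\mathsf X+\beta^2\mathsf D\big).$$
Consequently, $\Sigma\|\xi\|^2\lesssim\mathsf K/b$.

*Gradient errors.* By (7), $e^+$ has mean $(1-\beta)\bar e$ and variance at most $\mathsf U/2+\mathbb E\|\xi\|^2$. Lemma 2 gives
$$\mathbb E\mathsf U'\le(1-p/2)\mathsf U+p\,\mathbb E\|\xi\|^2+p\beta^2\mathsf E,$$
$$\mathbb E\mathsf E'\le(1-p\beta)\mathsf E+\frac{6p^2}m\big(\mathsf U+\mathbb E\|\xi\|^2\big).$$
Summing these recursions yields
$$\Sigma\mathsf U\lesssim\frac\varepsilon p+\frac{\mathsf K}b+\beta^2\Sigma\mathsf E,\qquad\Sigma\mathsf E\lesssim\frac\varepsilon{m\beta}+\frac p{m\beta b}\mathsf K+\frac{p\beta}m\Sigma\mathsf E.$$
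Fix $\beta_0$ small enough to absorb the last term. We have $1/(m\beta)\lesssim1/\kappa$. Since $p^2\le\nu$,
$$\frac p{m\beta b}=\frac{p^2P}{\beta_0m^2b^2}\le\frac{S^2}{\beta_0mb^2}\lesssim1.$$
It follows that $\Sigma(\mathsf U+\mathsf E)\lesssim\mathsf K$.

*Descent.* Expanding $\lambda[\|g-\nabla F(\bar x)\|^2]$ gives
$$2\langle\nabla F(\bar x),\bar g\rangle\ge\|\nabla F(\bar x)\|^2+\mathsf G-2(\mathsf U+\mathsf E)-2L^2\mathsf X.$$
Insert this in the smoothness inequality for $F(\bar x')$, sum, and use (8):
$$\Sigma\|\nabla F(\bar x)\|^2+\Sigma\mathsf G\le\frac{2\Delta}{p\eta}+\frac{C\varepsilon}\kappa+C\eta_0\Sigma\mathsf G.$$
Choose $\eta_0$ so that $C\eta_0\le1/2$. By (8), a read at a uniformly chosen main round satisfies
$$\mathbb E\|\nabla F(\hat x)\|^2\lesssim\frac1T\Big(\frac{L\Delta}p+\frac\varepsilon\kappa\Big).$$
Thus $T=O(N/p+1/\kappa)$ main rounds suffice. ∎

### 4.2 Proof of Optimality

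**Preliminaries:** Give all nodes the same objective, and let $x_0=0$. The objective depends on a uniformly random orthonormal frame $U=(u_1,\dots,u_n)$ in $\mathbb R^d$. Each node has an independent coin $\xi\sim\mathrm{Bernoulli}(q)$ in each round, which its oracle uses.

Fix a tolerance $\alpha>0$ and a map $\pi:\mathbb R^d\to\mathbb R^d$ whose norm is bounded independently of $d$. Call $x$ *$j$-blind* if $|\langle u_i,\pi(x)\rangle|\le\alpha$ for all $i>j$. Our oracles will have the following property.

> **(C)** For each $j<n$, the answer at every $j$-blind point $x$ agrees with a function of $x,\xi,u_1,\dots,u_{j+\xi}$ alone.

**Lemma 4.** *Suppose that (C) holds, $n\ge2$ and $1/q\gtrsim B$. There is an absolute $c>0$ such that, if $T\le cn\Lambda$ and $d$ is large enough, the output of every algorithm is $(n-1)$-blind with probability at least $1/2$.*

*Proof.* Call a group *lucky* if one of its members has coin 1. A *chain* is a sequence of groups in increasing rounds in which consecutive groups intersect. Let $\ell(G)-1$ be the largest number of lucky groups preceding $G$ on a chain that ends at $G$.

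Fix the schedule, the coins and the algorithm's seed. Consider an ideal run that answers the queries of $G$ by the function in (C) with $j=\ell(G)$. If $\ell(G)\ge n$, it uses the true oracle.

In this run, everything known to $G$ before its queries depends only on the $u_i$ with $i\le\ell(G)$. This follows by induction on rounds. The initial gradients of Assumption 2 depend only on $u_1$.

Given these vectors, each later $u_i$ is uniform on the unit sphere of their orthogonal complement. By Chebyshev's inequality, a query or output $x$ of $G$ satisfies
$$\Pr\big(|\langle u_i,\pi(x)\rangle|>\alpha\big)\le\frac{\sup\|\pi\|^2}{\alpha^2(d-n)}.$$
For large $d$, a union bound shows that every such point is $\ell(G)$-blind with probability at least $3/4$. On this event, the ideal and real runs coincide.

It remains to bound $X=\ell(G_{\rm out})-1$ for the output group. Clearly
$$X\le T,\qquad\mathbb EX\le TmSq.\tag{9}$$

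Put $w=2+1/(Sq)$. A group is lucky with probability at most $\min\{1,Sq\}$, so $\mathbb Ew^{\mathbf 1\{\text{lucky}\}}\le3$. There are $\binom Thm^h$ ways to choose $h$ groups in increasing rounds. Since rounds are independent, each choice forms a chain with $G_{\rm out}$ with probability at most $(S^2/P)^h$. Bounding the maximum over chains by their sum gives
$$\mathbb Ew^X\le\sum_{h=0}^T\binom Th(3\nu)^h=(1+3\nu)^T\le(1+\nu)^{3T}.$$
By Jensen's inequality, $\mathbb EX\le3T\log(1+\nu)/\log w$.

Together with (9), this proves $\mathbb EX\lesssim T/\Lambda$. For small $c$, Markov's inequality gives $\ell(G_{\rm out})\le n-1$ with probability at least $3/4$. ∎

**Non-convex Instance:** We use the function of Carmon et al. [14],
$$f(z)=-\Psi(1)\Phi(z_1)+\sum_{i=2}^n\big[\Psi(-z_{i-1})\Phi(-z_i)-\Psi(z_{i-1})\Phi(z_i)\big].$$
Here $\Psi(t)=\exp(1-(2t-1)^{-2})$ for $t>1/2$ and is zero otherwise, and $\Phi(t)=\sqrt e\int_{-\infty}^te^{-v^2/2}dv$. The following facts are proved in [14] and [15, Lemma 2].

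- We have $f(0)-\inf f\le12n$ and $\|\nabla f\|_\infty\le23$, and $\nabla f$ is 152-Lipschitz.
- If $|z_n|<1$, then some $j$ has $|z_j|<1$ and $|\partial_jf(z)|>1$.

Let $j(z)$ be the last index with $|z_j|>1/2$, or zero if there is none. Obtain $h(z)$ from $\nabla f$ by zeroing the coordinates beyond $j(z)$, both in the argument and in the value.

The formula for $f$ shows that $\nabla f(z)$ is supported on, and depends only on, the first $j(z)+1$ coordinates. It also shows that $\nabla f(z)-h(z)$ is supported on the coordinates $j(z)$ and $j(z)+1$. The norm of this difference is therefore below 52. Hence
$$g(z,\xi)=h(z)+\frac\xi q\big(\nabla f(z)-h(z)\big)$$
is unbiased, with variance at most $52^2(1/q-1)$.

Following [14], let $R_0=230\sqrt n$ and $\chi=\sqrt{1+\|x\|^2/R_0^2}$, and define
$$\pi(x)=x/\chi,\qquad F_U(x)=f(U^\top\pi(x))+\|x\|^2/10.$$
The Jacobian $D\pi=(\mathrm{Id}-\pi\pi^\top/R_0^2)/\chi$ has norm at most 1 and is $O(1/R_0)$-Lipschitz. Since $\|\nabla f\|\le R_0/10$, the function $F_U$ is $L_0$-smooth for an absolute $L_0$. Its initial gap is at most $12n$.

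The oracle $D\pi(x)\,U\,g(U^\top\pi(x),\xi)+x/5$ has the same variance bound, and satisfies (C) with $\alpha=1/2$.

Every $(n-1)$-blind point has $\|\nabla F_U(x)\|>1/3$. Indeed, if $\|x\|\ge R_0$, this norm is at least $R_0/5-R_0/10$. Otherwise $\chi\le\sqrt2$, and the index $j$ from the second fact gives
$$|\langle u_j,\nabla F_U(x)\rangle|\ge\frac{1-1/10}\chi-\frac\chi5>\frac13.$$

Rescale the objective to $\gamma wF_U(x/w)$, where $\gamma=5\sqrt\varepsilon$ and $w=\gamma L_0/L$. Take $n=\lfloor N/(300L_0)\rfloor$ and $1/q=1+\sigma^2/(52\gamma)^2$. The instance is then admissible.

If $T\le cn\Lambda$, Lemma 4 gives $\mathbb E\|\nabla F(\hat x)\|^2\ge25\varepsilon/18$ on average over $U$, and hence for some $U$. This proves the non-convex lower bound in Theorem 1. Taking $\sigma=0$ and $q=1$ proves the lower bound in Theorem 2. ∎

**Convex Instance:** Put $\delta=n^{-3/2}/4$ and $\alpha=\delta/10$. Let $\pi$ be the projection onto the ball of radius 4, and define
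$$f(x)=\max\Big\{2\|x\|-3,\ \max_{i\le n}\big(\langle u_i,x\rangle-i\delta\big)\Big\},\qquad F_U(x)=\min_y\Big\{f(y)+\frac{\|y-x\|^2}{2\alpha}\Big\}.$$
Since $f$ is convex and 2-Lipschitz, $F_U$ is convex, 2-Lipschitz and $1/\alpha$-smooth. It satisfies $f-2\alpha\le F_U\le f$ and has the same minimizers as $f$. The minimizing $y$ lies within $2\alpha$ of $x$.

Use the oracle $(\xi/q)\nabla F_U(x)$, whose variance is at most $4(1/q-1)$. To check (C), let $x$ be $j$-blind and consider the ball of radius $3\alpha$ around it.

- If $\|x\|\ge4$, the norm term dominates on this ball.
- If $\|x\|<4$, linear piece $j+1$ dominates all later pieces on this ball, because $\delta>8\alpha$.

In both cases, deleting the pieces beyond $j+1$ leaves $\nabla F_U(x)$ unchanged.

Evaluation at $-\sum_iu_i/\sqrt n$ shows that $\min F_U\le-1/\sqrt n$. In particular, minimizers have norm at most $3/2$. Every $(n-1)$-blind point has
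$$F_U(x)\ge-n\delta-3\alpha\ge-\frac1{2\sqrt n}.$$

Rescale to $\gamma wF_U(x/w)$, where $w=2R/3$ and $\gamma=LR/(60n^{3/2})$. Take $n=\lfloor N/20\rfloor$ and $1/q=1+\sigma^2/(4\gamma^2)=1+\Theta(B)$. The instance is admissible.

If $T\le cn\Lambda$, Lemma 4 gives expected error at least $LR^2/(360n^2)>\varepsilon$ for some $U$. This completes the proof of Theorem 1. ∎

## 5 Analytical Evaluation

### 5.1 The Price of Having No Server

Our baseline is a server that joins every group and remembers everything. It needs $\Theta(N(1+B/(mS)))$ rounds. Minibatch methods give the upper bound [3], [4]. The lower bound follows from (9), treating all groups in different rounds as intersecting.

**Corollary 3.** *Under Assumption 1, the largest ratio between $T^\star$ and the server complexity, over all $m$ and $B$, is $\Theta(1+P/S^2)$.*

*Proof.* The supremum over $z\ge0$ of $\log(2+z)/(1+z/m)$ is $\Theta(\log(1+m))$. For the lower bound, take $z=m$. For the upper bound, use $2+z\le(2+m)(1+z/m)$.

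For fixed $m$, Theorem 1 therefore gives the worst ratio
$$\Theta\left(1+\frac{\log(1+m)}{\log(1+mS^2/P)}\right).$$
This is constant if $S^2\ge P$. Otherwise, concavity bounds the fraction by $P/S^2$, and $m=1$ attains that order. ∎

### 5.2 The Best Group Size

Under Assumption 2, measure work by the number $mST$ of node participations. Each costs at most three local gradients. Apart from the additive term $O(P\log(2+\zeta_0^2/\varepsilon))$, Theorem 2 gives optimal work
$$\Theta\big(N(mS+P/S)\big).$$

For $m=1$, this is smallest at $S=\Theta(\sqrt P)$. There it equals the $\sqrt P\,N$ term of the optimal centralized finite-sum methods [16], [17], which choose their participants and keep a central model. With groups of constant size, every algorithm needs $\Omega(PN)$ work.

### 5.3 Scope

The results concern uniformly random groups, with other nodes inactive. A round contains an exchange both before and after the gradient evaluation, whereas a WAGMA step uses one. We count rounds and participations, and do not model the latency of a collective. The lower bounds use high dimension, and we do not claim that the warm-up term in Theorem 2 is optimal.

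## 6 Quorums in Context

Reading the newest value in a random set of about $\sqrt P$ nodes is the probabilistic quorum construction of Malkhi et al. [18]. Lee and Welch [19] used such registers to run asynchronous fixed-point iterations. Mixing that preserves the mean only in expectation appears in Epidemic Learning [20]. Our contribution is to control the read law under concurrent, data-dependent writes (Lemma 2), and to derive optimal rates from it.

The optimization steps build on known methods. The convex proof follows stochastic acceleration [4] and the inexact-oracle argument of [21]. FMA-VR combines a recursive gradient estimator [22] with stored control variates, as in ZeroSARAH [23] and SCAFFOLD [24].

Our lower bounds use the hard functions and random rotations of [14], [25], and the Bernoulli oracles of [15]. Bounding progress along dependency paths comes from the graph oracle model [26], and was combined with Bernoulli oracles for fixed networks in [27]. Lemma 4 carries out this count for random groups.

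## 7 Conclusion

We determined the minimax round complexity of smooth stochastic optimization with random group communication. It is governed by the overlap $mS^2/P$ between successive rounds, which exceeds the spectral gap by a factor of about $S$. Averaging the freshest models attains it without a global barrier. In this model, the group size $\sqrt P$ chosen by Li et al. is, up to a constant, the smallest at which a server never improves the order of convergence.
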